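# The Optimal Row–Width Tradeoff of the Nadaraya–Watson Sketch in Smooth Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadaraya–Watson sketch answers a regression query by pooling one bucket from each of $R$ hash tables of width $W$. We determine its best possible mean squared error over all data-independent hash functions, for every $R$, $W$ and sample size $n$, up to a factor polynomial in $R$. The results concern the ratio-of-sums decoder, fixed dimension $d$, Hölder smoothness $s\in(1,2]$, a positive Hölder design density, and interior queries. With a fixed number of independent, identically distributed rows, no hash family beats the rate of one histogram. With jointly designed rows, two already do. The number of rows necessary and sufficient for the minimax rate is $(1+o(1))\log\log n/\log\lambda$, where $\lambda=(1+1/d)s/(s-1)$. Existing guarantees for random partition ensembles use polynomially many. Our hash functions are deterministic and take $O(dR)$ arithmetic operations in total.

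## 1 Introduction

A regression model that runs inside a training loop must be cheap to update and to query. Daghaghi, Coleman, Geordie and Shrivastava (2023) introduced the Nadaraya–Watson sketch (NWS) for this purpose. Each example adds its label and a count to one bucket in each of $R$ rows. A query adds up the labels in its own buckets and divides by the total count. Both operations touch $R$ buckets, and the sketch stores $2RW$ counters.

Those authors draw the rows independently from a locality-sensitive hash family. They state that $O(\epsilon^{-2})$ rows approximate the corresponding kernel estimator to within $\epsilon$, and they observe that the regression error falls as $R$ grows. Random forest theory has a similar Monte Carlo cost. For smoothness $s\in(1,2]$, Mourtada, Gaïffas and Scornet (2020) attain the minimax rate using on the order of $n^{2(s-1)/(2s+d)}$ independent partitions.

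We ask how accurate an $R\times W$ sketch can be if its update and query rules stay the same but its hash functions are arbitrary.

The answer depends on the fact that the NWS sums before it divides, so a small bucket receives a small weight. Such a bucket can spread far from the query without adding much bias. The query then has many small buckets to choose from, and its choice can cancel the bias of the larger ones. We show that each new row can supply $\lambda>2$ times as many digits of this cancellation as the previous row, until the width runs out. We also show that no hash functions do better.

**Our Contributions.** The following results hold for the model and decoder of Section 2.

1. We give an explicit function $\Psi(n,R,W)$ that equals the optimal risk up to a factor polynomial in $R$. Theorem 3.3 gives the construction and Theorem 4.2 the lower bound. For fixed $R$, they match up to constants.
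2. For fixed $R$ and $W\ge n$, the optimal risk has order
$$n^{-2s/(2s+d+d(s-1)/E_R)},\qquad E_R=1+\lambda+\dots+\lambda^{R-1}.$$
3. The minimax rate takes $(1+o(1))\log_\lambda\log n$ rows. When $\log\log n\ll R\ll\log n/\log\log n$, we also find the leading term of the extra width exponent that it requires (Corollary 4.4).
4. Rows drawn independently from any one family attain the minimax rate only if $R=n^{\Omega(1)}$ (Theorem 4.3).

These results concern the sketch as a regression model. They do not address worst-case approximation of a prescribed kernel or the speed of neural network training.

## 2 Background

Fix $d\ge1$ and $s\in(1,2]$. The positive constants $c,C,C_0,\dots$ depend only on $d$ and $s$. For a set $A$, we write $|A|$ for its volume.

### 2.1 Nonparametric Regression

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\epsilon_i$. The inputs have an unknown density $\rho$ on $Q=[0,1]^d$. A model is *admissible* if, for all $u,u'\in Q$:

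- $|f|\le1$, $|\nabla f|\le1$ and $|\nabla f(u)-\nabla f(u')|\le|u-u'|^{s-1}$;
- $1/2\le\rho\le2$ and $|\rho(u)-\rho(u')|\le|u-u'|^{s-1}$;
- $\mathbb E[\epsilon_i\mid X_i]=0$ and $\mathbb E[\epsilon_i^2\mid X_i]\le1$.

The query $x$ is independent of the data and uniform on $Q_0=[1/4,3/4]^d$. This excludes the usual boundary bias of local averages. The minimax mean squared error has order $n^{-2s/(2s+d)}$ (Stone, 1982).

### 2.2 Nadaraya–Watson Sketch

A *scheme* is a tuple of measurable maps $h_1,\dots,h_R:Q\to\{1,\dots,W\}$. It may depend on $n,d,s$. It may be random with any joint law, provided it is independent of the data and the query.

A *bucket* is a level set of one $h_r$, and buckets in different rows count as distinct. For a query $x$ with buckets $A_1,\dots,A_R$, put
$$k(u)=\sum_{r=1}^R\mathbf 1_{A_r}(u),\qquad V=\int k,\qquad D=\sum_{i=1}^nk(X_i).$$
The sketch returns
$$\hat f(x)=\frac1D\sum_{i=1}^nk(X_i)Y_i,\tag{1}$$
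or $0$ if $D=0$. This is the output of the LossEstimation and Query procedures of Daghaghi et al. Their theorem uses a median-of-means variant, which we do not study.

The *risk* of a scheme is the supremum of $\mathbb E(\hat f(x)-f(x))^2$ over admissible models. Let $\mathrm{Risk}(n,R,W)$ be the infimum over schemes. Since (1) is either zero or a convex combination of labels, its mean squared error given the scheme, query and inputs is at most $5$.

### 2.3 The Rate Function

Let $\lambda=(1+1/d)s/(s-1)$. For $\alpha,\beta\ge0$, define
$$I_r=\min\{\lambda^{r-1}\alpha,\ \alpha+(1+d/s)\beta\},\qquad J_r=I_1+\dots+I_r,\qquad J_0=0.$$
Let $\Gamma_R$ be the polygonal curve of pairs $(\alpha,\beta)$ with $J_R=s-1$, and set
$$\Psi(n,R,W)=\inf_{(\alpha,\beta)\in\Gamma_R}\left(n^{-\frac{2s}{2s+d+d\alpha}}+W^{-\frac{2s}{d(1+\alpha+\beta)}}\right).$$

To interpret this, take a bandwidth $\ell$ and a target error $\ell^s$. The largest buckets will have volume about $\ell^{d(1+\alpha)}$, which sets the variance. No bucket will be much smaller than $\ell^{d(1+\alpha+\beta)}$, which sets the width. Row $r$ multiplies the first-order bias by $\ell^{I_r}$, so the condition $J_R=s-1$ reduces that bias from $\ell$ to $\ell^s$.

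Both bounds use the following relative volumes $e_r$ and radii $T_r$.

**Lemma 2.1.** *For $\alpha,\beta\ge0$ and $0<\ell<1$, put*
$$\gamma_r=\frac{s(I_r-\alpha)}{s+d},\qquad e_r=\ell^{d\gamma_r},\qquad T_r=\ell^{1-d\gamma_r/s}.$$
*Then $0=\gamma_1\le\dots\le\gamma_R\le\beta$, and:*

*(a) $e_rT_r^s=\ell^s$ and $\ell^{1+\alpha+\gamma_r}=T_r\ell^{I_r}$.*

*(b) $\ell^{1+J_{r-1}}\le e_rT_r\le\ell$, with equality on the left if $\gamma_r<\beta$.*

*Proof.* The ordering and (a) follow from the definitions. Since $\lambda-1=(s+d)/(d(s-1))$, we have $e_rT_r=\ell^{1+(I_r-\alpha)/(\lambda-1)}$. Also $I_1=\alpha$ and $I_{j+1}\le\lambda I_j$, so
$$0\le I_r-\alpha=\sum_{j<r}(I_{j+1}-I_j)\le(\lambda-1)J_{r-1}.$$
If $\gamma_r<\beta$, then $I_j=\lambda^{j-1}\alpha$ for all $j\le r$, and the last inequality is an equality. ∎

## 3 Algorithm

We want the volume-weighted average of a query's bucket centroids to be very close to the query. Algorithm 1 rounds $x$ to a fine grid and writes the result as a weighted average of points $p_1,\dots,p_R$. These points serve as the bucket labels. The difficulty is that each label must also be nearly the centroid of all the points that receive it.

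The parameters are numbers $g_1\ge\dots\ge g_R$ and $t_r\ge g_r$, all of the form $2^j$ with $j\in\mathbb Z$. Put
$$v_r=g_r^d,\qquad V_r=v_1+\dots+v_r,\qquad b_1=v_1g_1,\qquad b_r=b_{r-1}g_r/t_r.$$
We require
$$v_rt_r\ge b_{r-1}\qquad(2\le r\le R).\tag{2}$$
Both sides are powers of two, so $v_rt_r$ is an integer multiple of $b_{r-1}$.

For $r\ge2$, let $t_r'=t_rV_{r-1}/V_r$. Let $\psi_r$ be the density of a sum of four independent variables, two uniform on $[-t_r/2,t_r/2]$ and two uniform on $[-t_r'/2,t_r'/2]$. It is piecewise cubic and vanishes outside $(-2t_r,2t_r)$.

> **Algorithm 1: Hash one coordinate**
>
> **Input:** $x\in\mathbb R$. **Output:** labels $p_1,\dots,p_R$.
>
> 1. Set $m_R=b_R\lfloor V_Rx/b_R+1/2\rfloor$ and $\theta=(V_Rx-m_R)/b_R+1/2$.
> 2. For $r=R,R-1,\dots,2$:
>    - Set $y=m_r\bmod b_{r-1}$, taken in $[0,b_{r-1})$.
>    - Give each candidate $p\in y/v_r+t_r\mathbb Z$ the weight $t_r\psi_r(p-m_r/V_r)$.
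>    - Cut $[0,1)$ into half-open intervals with these lengths, in order of $p$.
>    - Let $p_r$ be the candidate whose interval contains $\theta$. Replace $\theta$ by its relative position in that interval.
>    - Set $m_{r-1}=m_r-v_rp_r$.
> 3. Set $p_1=m_1/v_1$.

Lemma 3.1 below shows that the weights sum to one. By (2), $m_r\in b_r\mathbb Z$ throughout.

For $x\in\mathbb R^d$, run the algorithm on each coordinate and let $h_r(x)$ be the vector of $r$-th labels. At most four candidates have positive weight at each step, so all the labels take $O(dR)$ real arithmetic and floor operations. Each bucket is a finite union of boxes.

### 3.1 Theory

**Lemma 3.1.** *If $t_r/\tau$ or $t_r'/\tau$ is a positive integer, then for every $w_0\in\mathbb R$,*
$$\sum_{w\in w_0+\tau\mathbb Z}\tau\psi_r(w)=1,\qquad \sum_{w\in w_0+\tau\mathbb Z}w\,\psi_r(w)=0.$$

*Proof.* Consider the triangular density on $[-t,t]$. For $\tau=t$, the two identities say that linear interpolation reproduces affine functions. For $\tau=t/j$, split the progression into $j$ progressions of step $t$. Convolution with a compactly supported density of mean zero preserves both identities. Finally, $\psi_r$ is the convolution of the triangular densities with $t=t_r$ and $t=t_r'$. ∎

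**Lemma 3.2.** *Write $\bar x=m_R/V_R$. Algorithm 1 has the following properties.*

*(a) $|x-\bar x|\le b_R/V_R$ and $\sum_rv_rp_r=V_R\bar x$.*

*(b) For each value $p$ taken by $p_r$, the set $\{x:p_r=p\}$ has length $g_r$, and the mean of $\bar x$ over it is $p$.*

*(c) $|p_r-\bar x|\le2t_r+2\sum_{j\ge2}t_jv_j/v_1$.*

*Proof.* Part (a) is immediate. For $r\ge2$, put $w=p_r-m_r/V_r$. From $m_r=m_{r-1}+v_rp_r$ we get
$$w=\frac{V_{r-1}p_r-m_{r-1}}{V_r},\qquad \frac{m_r}{V_r}=\frac{m_{r-1}}{V_{r-1}}+\frac{v_r}{V_{r-1}}w.\tag{3}$$
Since $|w|\le2t_r$ and $p_1=m_1/V_1$, telescoping the second identity gives (c).

For (b), we prove the following statement by downward induction on $r$.

> $(*_r)$ For every $m\in b_r\mathbb Z$, the set $\{m_r=m\}$ has length $b_r/V_r$, and the mean of $\bar x$ over it is $m/V_r$.

Step 1 gives $(*_R)$. Assume $(*_r)$ with $r\ge2$.

The points sharing a given history of the algorithm form an interval. On this interval, $\bar x$ is constant and $\theta$ is the relative position. The next step divides the interval in proportions that depend only on $m_r$. Hence, for each candidate $p$, the set $\{m_r=m,\ p_r=p\}$ has length
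$$\frac{b_r}{V_r}\,t_r\psi_r(w),\qquad w=p-\frac m{V_r},\tag{4}$$
and the mean of $\bar x$ over it is still $m/V_r$. We sum (4) in two ways.

*Fix $p$.* By (2), $0\le y/v_r<t_r$, so $p$ determines $y$. The value $m$ ranges over $y+b_{r-1}\mathbb Z$. Thus $w$ ranges over a progression of step $\tau=b_{r-1}/V_r$. The ratio
$$t_r/\tau=(V_r/v_r)(v_rt_r/b_{r-1})$$
is an integer. By Lemma 3.1, the total length is $b_rt_r/b_{r-1}=g_r$ and the mean of $w$ is zero. This proves (b) for row $r$.

*Fix $m_{r-1}=m'\in b_{r-1}\mathbb Z$.* There are $b_{r-1}/b_r$ possible residues $y$. For each of them, $p$ ranges over $y/v_r+t_r\mathbb Z$, and $m=m'+v_rp$ does have residue $y$. By (3), $w$ ranges over a progression of step $t_r'$. By Lemma 3.1, the total length is
$$\frac{b_{r-1}}{b_r}\cdot\frac{b_r}{V_r}\cdot\frac{t_r}{t_r'}=\frac{b_{r-1}}{V_{r-1}},$$
and the mean of $w$ is zero. The second identity in (3) now gives $(*_{r-1})$.

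Finally, $(*_1)$ is statement (b) for row $1$. ∎

**Theorem 3.3.** *For all $n,R,W\ge1$ and every $(\alpha,\beta)\in\Gamma_R$, there is a deterministic scheme with risk at most*
$$C\left(n^{-\frac{2s}{2s+d+d\alpha}}+R^{6s}\,W^{-\frac{2s}{d(1+\alpha+\beta)}}\right).$$
*In particular, $\mathrm{Risk}(n,R,W)\le CR^{6s}\Psi(n,R,W)$.*

*Proof.* For a large constant $C_0$, let
$$\ell=\max\left\{n^{-1/(2s+d+d\alpha)},\ (C_0R^{3d}/W)^{1/(d(1+\alpha+\beta))}\right\}.$$
It suffices to attain risk $C\ell^{2s}$. Every scheme has risk at most $5$, so we may assume that $\ell$ is below a small constant.

**Parameters.** Use the scales of Lemma 2.1 and put $\kappa=16^{-d}$. Obtain $t_r$ by rounding $T_r$ up to a power of two. Obtain $g_r$ by rounding $\kappa r^{-3}\ell^{1+\alpha+\gamma_r}$ down to a power of two. Then $g_r$ is nonincreasing and $g_r/t_r\le\kappa\ell^{I_r}\le1$. Moreover,
$$(2r^3)^{-d}e_r\le\frac{v_r}{v_1}\le2^dr^{-3d}e_r,\qquad \frac{b_r}{v_1}\le\kappa^r\ell^{1+J_r}.\tag{5}$$
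For $r\ge2$ we have $2r^3\le16^{r-1}$. Lemma 2.1(b) therefore gives
$$v_rt_r/v_1\ge\kappa^{r-1}\ell^{1+J_{r-1}}\ge b_{r-1}/v_1,$$
which is (2). Since $J_R=s-1$, we also have $b_R/V_R\le\ell^s$.

**Geometry.** By (5) and Lemma 2.1(b), $\sum_jt_jv_j/v_1\le C\ell\le CT_r$. Lemma 3.2 then shows that each bucket in row $r$ has volume $v_r$ and diameter at most $CT_r$.

Since $I_r\le s-1\le1$, we have $T_r\le\ell^{s/(s+d)}$. For small $\ell$, every bucket meeting $Q_0$ therefore lies in $Q$, and every bucket meeting $Q$ lies in $[-1,2]^d$. The number of columns needed in any row is at most
$$3^d/v_R\le C_0R^{3d}\ell^{-d(1+\alpha+\beta)}\le W.$$

Fix $x\in Q_0$. Then $V=V_R\ge c\ell^{d(1+\alpha)}$. Parts (a) and (b) of Lemma 3.2, applied in each coordinate, give $\int k(u)(\bar u-\bar x)\,du=0$. Hence
$$\Big|\int k(u)(u-x)\,du\Big|\le CV\ell^s.\tag{6}$$
By (5) and Lemma 2.1(a),
$$\int k(u)|u-x|^s\,du\le C\sum_rv_rT_r^s\le CV\ell^s,\qquad \int k^2\le\Big(\sum_r\sqrt{v_r}\Big)^2\le CV.\tag{7}$$
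These constants do not depend on $R$, because $\sum_r r^{-3/2}$ converges.

**Risk.** Let $U=\sum_ik(X_i)(Y_i-f(x))$. Admissibility gives
$$(f(u)-f(x))\rho(u)=\rho(x)\nabla f(x)\cdot(u-x)+O(|u-x|^s).$$
Thus (6) and (7) imply
$$|\mathbb EU|\le CnV\ell^s,\qquad \operatorname{Var}U+\operatorname{Var}D\le CnV.$$
Also $\mathbb ED\ge nV/2$, so Chebyshev's inequality gives $\Pr[D<nV/4]\le C/(nV)$. On that event, use the conditional bound $5$. Otherwise the error is $U/D$ with $D\ge nV/4$. Therefore
$$\mathbb E(\hat f(x)-f(x))^2\le C\left(\ell^{2s}+\frac1{nV}\right)\le C\ell^{2s}.\qquad∎$$

## 4 Lower Bounds

We now allow buckets of any shape and volume. It is enough to consider uniform inputs and independent noise that is uniform on $\{-1,1\}$. The lower bounds thus hold even for labels bounded by $2$.

### 4.1 Consequences of Small Risk

Fix the hash functions and the query. Let $M_f$ be the mean squared error over the sample when the regression function is $f$.

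For $f\equiv1$, the error is $1$ when $D=0$. Otherwise its conditional second moment is $\sum_ik(X_i)^2/D^2\ge1/D$. Jensen's inequality gives
$$M_1\ge\frac1{1+nV}.\tag{8}$$
Next, $\mathbb E[D(\hat f(x)-f(x))]=n\int k(u)(f(u)-f(x))\,du$ and $\mathbb ED^2\le n^2V^2+nRV$. By Cauchy–Schwarz,
$$\Big(\int k(u)(f(u)-f(x))\,du\Big)^2\le(V^2+RV/n)\,M_f.\tag{9}$$

When $V>0$, let $K$ be the probability measure with density $k/V$.

**Lemma 4.1.** *Suppose a scheme has risk at most $\delta^2\le1/(20R)$. Over the choice of scheme and query, the event*
$$G_0=\{V\ge1/(20n\delta^2)\}$$
*has probability at least $9/10$. With probability at least $1/2$, both $G_0$ and the following statements hold, for a constant $C_1\ge1$.*

*(a) $|\int(u-x)\,dK|\le C_1\delta$.*

*(b) $K\{|u-x|>t\}\le C_1\delta t^{-s}$ for all $t>0$.*

*(c) All $R$ buckets of $x$ have volume at least $v_{\min}=1/(10\cdot2^dRW)$.*

*Proof.* By (8) and Markov's inequality, $1+nV\ge1/(10\delta^2)$ with probability at least $9/10$. This implies $G_0$. On $G_0$ we have $nV\ge R$, so (9) gives
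$$\mathbb E\Big[\mathbf 1_{G_0}\Big(\int f\,dK-f(x)\Big)^2\Big]\le2\delta^2\tag{10}$$
for every admissible $f$. We show that each of (a), (b), (c) fails on a part of $G_0$ of probability at most $1/10$.

For (a), apply (10) to the coordinate functions and use Markov's inequality.

For (c), the buckets smaller than $v_{\min}$ cover volume at most $RWv_{\min}=|Q_0|/10$.

For (b) with $s=2$, apply (10) to $|u|^2/(2d)$ and to the coordinates. This gives $\mathbb E[\mathbf 1_{G_0}\int|u-x|^2dK]\le C\delta$. Two applications of Markov's inequality finish this case.

For (b) with $s<2$, use the functions
$$F(u)=\sum_{j\ge0}2^{-js}\cos(2^j\xi\cdot u+\varphi_j).$$
They satisfy $|F|\le C$, $|\nabla F|\le C|\xi|$ and
$$|\nabla F(u)-\nabla F(u')|\le|\xi|\sum_j2^{-j(s-1)}\min\{2,2^j|\xi||u-u'|\}\le C|\xi|^s|u-u'|^{s-1}.$$
So (10) applies to $F/(C(1+|\xi|)^s)$. Averaging over independent uniform phases $\varphi_j$ removes the cross terms:
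$$\mathbb E\Big[\mathbf 1_{G_0}\sum_j4^{-js}\Big|\int\big(1-e^{i2^j\xi\cdot(u-x)}\big)dK\Big|^2\Big]\le C(1+|\xi|)^{2s}\delta^2.$$
Now average over a standard Gaussian $\xi$. The mean of the inner integral is
$$\int\big(1-e^{-4^j|u-x|^2/2}\big)dK\ge c\,K\{|u-x|>2^{-j}\}.$$
Jensen's inequality gives
$$\mathbb E\Big[\mathbf 1_{G_0}\sup_{j\ge0}\big(2^{-js}K\{|u-x|>2^{-j}\}\big)^2\Big]\le C\delta^2.$$
The tail of $K$ is monotone and vanishes beyond $\sqrt d$, so the same bound holds with a supremum over all radii. Markov's inequality gives (b). ∎

### 4.2 Arbitrary Hash Functions

The proof counts tuples of buckets. Property (b) limits the number of large buckets available to a query. By (a), those buckets determine the query up to the correction that its small buckets can make.

**Theorem 4.2.** *For all $n,R,W\ge1$,*
$$\mathrm{Risk}(n,R,W)\ge cR^{-C}\,\Psi(n,R,W).$$

*Proof.* Consider a scheme with risk $\delta^2$, which is positive by (8). Since $\Psi\le2$, we may assume $\delta^2\le1/(20R)$. Put $\ell=\delta^{1/s}$ and $L=C_2R^3$. We choose the constant $C_2$ last, and the constants $C$ in Steps 1–3 do not depend on it.

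Call a query *good* if it satisfies all the conclusions of Lemma 4.1. Fix a realization of the scheme for which the good queries have volume at least $|Q_0|/2$. List each query's buckets as $A_1,\dots,A_R$ in nonincreasing order of volume, breaking ties by row.

Let $A$ be the first bucket of some good query, and put $v=|A|$. Then $v\le V\le Rv$. By Lemma 4.1(b), half the mass of $K$ lies within distance $C\ell$ of the query. The density of $K$ is at most $R/V$, so $v\le CR\ell^d\le L^d\ell^d$. We can therefore define $\alpha,\beta\ge0$, depending only on $A$, by
$$v=L^d\ell^{d(1+\alpha)},\qquad v_{\min}=v\,\ell^{d\beta}.\tag{11}$$

We claim that $J_R(\alpha,\beta)\ge s-1$ for at least one such $A$. Suppose not. Fix $A$, take the corresponding scales from Lemma 2.1, and consider the good queries with $A_1=A$.

The *depth* of such a query is the largest $r\le R$ such that $|A_j|\ge ve_j$ for all $j\le r$. It is at least $1$ because $e_1=1$.

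**Step 1: There are few tuples.** By Lemma 4.1(b) and $e_jT_j^s=\delta$,
$$|A_j\setminus B(x,3C_1RT_j)|\le Rv\cdot C_1\delta\,(3C_1RT_j)^{-s}\le ve_j/3.$$
For $j=1$, the ball contains two thirds of $A$. Any two of these balls thus intersect. All the queries under consideration lie within $6C_1R\ell$ of a fixed one, $x_0$.

Since $T_j\ge\ell$, a bucket $A_j$ with $|A_j|\ge ve_j$ has volume at least $2ve_j/3$ inside $B(x_0,9C_1RT_j)$. The buckets of the scheme cover each point of $Q$ exactly $R$ times. The number of possibilities for such an $A_j$ is therefore at most
$$\frac{R\,(CRT_j)^d}{ve_j}\le(CR^2/L)^d\,\ell^{-dI_j},$$
by (11) and Lemma 2.1(a). Queries of depth $r$ consequently produce at most
$$(CR^2/L)^{d(r-1)}\,\ell^{-d(J_r-\alpha)}\tag{12}$$
different tuples $(A_1,\dots,A_r)$.

**Step 2: Each tuple locates the query.** Suppose the depth is $r<R$. Then
$$v\ell^{d\beta}=v_{\min}\le|A_{r+1}|<ve_{r+1},$$
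so $\gamma_{r+1}<\beta$. Lemma 2.1(b) gives $e_{r+1}T_{r+1}=\ell^{1+J_r}$. Every later bucket also has volume below $ve_{r+1}$. Hence
$$\begin{aligned}
\sum_{j>r}\int_{A_j}|u-x|\,du
&\le Rv\,e_{r+1}T_{r+1}+V\int_{T_{r+1}}^\infty K\{|u-x|>t\}\,dt\\
&\le Rv\big(e_{r+1}T_{r+1}+C\delta T_{r+1}^{1-s}\big)\\
&\le CRv\,\ell^{1+J_r}.
\end{aligned}$$
The final bound also holds for $r=R$, when the sum is empty.

By our supposition, $J_r<s-1$, so $\delta\le\ell^{1+J_r}$. Lemma 4.1(a) now gives
$$\Big|\sum_{j\le r}\int_{A_j}(u-x)\,du\Big|\le CRv\,\ell^{1+J_r}.$$
Divide by $\sum_{j\le r}|A_j|\ge v$. This shows that $x$ lies within $CR\ell^{1+J_r}$ of the pooled centroid of $A_1,\dots,A_r$, a point determined by the tuple.

**Step 3: The tuples cover too little volume.** By (12), Step 2 and (11), the good queries with first bucket $A$ and depth $r$ have volume at most
$$(CR^2/L)^{d(r-1)}(CR)^d\ell^{d(1+\alpha)}\le(CR^2/L)^{dr}\,|A|.$$
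The volumes of all buckets sum to $R$. Summing over $A$ and $r$ bounds the volume of the good queries by
$$R\sum_{r\ge1}\Big(\frac{C}{C_2R}\Big)^{dr}.$$
For large $C_2$, this is less than $|Q_0|/2$. The contradiction proves the claim.

**Step 4: The rate.** Take a bucket with $J_R(\alpha,\beta)\ge s-1$. The function $J_R$ is homogeneous, so scaling down gives $(\alpha',\beta')\in\Gamma_R$ with $\alpha'\le\alpha$ and $\beta'\le\beta$. From (11) and $v\ge V/R\ge1/(20Rn\delta^2)$, we obtain
$$\ell^{2s+d+d\alpha'}\ge\frac1{20RL^dn},\qquad \ell^{d(1+\alpha'+\beta')}\ge\frac1{10\cdot2^dRL^dW}.$$
At $(\alpha',\beta')$, each of the two terms defining $\Psi$ is therefore at most $CR^C\ell^{2s}=CR^C\delta^2$. ∎

### 4.3 Independent Rows

The original NWS draws all its rows independently from one family. For a fixed number of rows, no choice of that family improves on the histogram exponent.

**Theorem 4.3.** *If $h_1,\dots,h_R$ are i.i.d., then for every width the risk is at least*
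$$c\,R^{-(d+4)/(d+2)}\,n^{-2/(d+2)}.$$
*In particular, risk $O(n^{-2s/(2s+d)})$ requires $R=\Omega\big(n^{2d(s-1)/((2s+d)(d+4))}\big)$.*

*Proof.* Let the risk be $\delta^2$. We may again assume $\delta^2\le1/(20R)$. Draw $2R$ independent rows, and put
$$Z_r=\int_{A_r}(u-x)\,du,\qquad V'=\sum_{r\le2R}|A_r|.$$
Let $S$ be a uniform $R$-element subset of these rows. A given pair lies in $S$ with probability $q=(R-1)/(4R-2)\le1/4$, so
$$\mathbb E_S\Big|\sum_{r\in S}Z_r\Big|^2=(\tfrac12-q)\sum_r|Z_r|^2+q\Big|\sum_rZ_r\Big|^2\ge\tfrac14\sum_r|Z_r|^2.$$
The rows in $S$ have the law of the original scheme. Applying (9) to the coordinate functions gives
$$d\,\delta^2\ge\frac14\,\mathbb E\,\frac{\sum_r|Z_r|^2}{(V'+R/n)^2}.\tag{13}$$

Let $\eta=\frac14(20R)^{-1/d}$. In one row, the probability that $x$ lies within $\eta|A_r|^{1/d}$ of its bucket's centroid is at most
$$2^d\sum_A(2\eta)^d|A|=\frac1{20R},$$
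where the sum is over that row's buckets. By a union bound and Lemma 4.1, with probability at least $4/5$ we have both
$$|Z_r|\ge\eta|A_r|^{1+1/d}\ \text{ for all }r\le2R,\qquad V'\ge\frac1{20n\delta^2}\ge\frac Rn.$$
On this event, convexity gives $\sum_r|Z_r|^2\ge\eta^2(2R)^{-1-2/d}(V')^{2+2/d}$. Substituting into (13) yields $\delta^2\ge cR^{-1-4/d}(n\delta^2)^{-2/d}$. Rearranging proves both statements. ∎

### 4.4 Sizing the Sketch

Fix any sufficiently large constant $\Lambda$. Call $(R,W)$ *sufficient* if $\mathrm{Risk}(n,R,W)\le\Lambda n^{-2s/(2s+d)}$. Let $W_*=n^{d/(2s+d)}$ be the size of one grid at the minimax bandwidth, and recall that $E_R=\sum_{j=0}^{R-1}\lambda^j$.

**Corollary 4.4.** *The following hold as $n\to\infty$.*

*(a) For fixed $R$ and $W\ge n$,*
$$\mathrm{Risk}(n,R,W)=\Theta\big(n^{-2s/(2s+d+d(s-1)/E_R)}\big).$$

*(b) The least $R$ that is sufficient for some width is $(1+o(1))\log_\lambda\log n$.*

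*(c) If $\log\log n=o(R)$ and $R\log R=o(\log n)$, the least sufficient width satisfies*
$$\frac{\log W}{\log W_*}=1+(1+o(1))\,\frac{s(s-1)}{(s+d)R}.$$

*Proof.* (a) Every point of $\Gamma_R$ has $\alpha\ge\alpha_R:=(s-1)/E_R$. Theorem 4.2 gives the lower bound. Since $\lambda^{r-1}\alpha_R\le1$ for $r\le R$, the pair $(\alpha_R,s/(s+d))$ lies in $\Gamma_R$. For this pair and $W\ge n$, Theorem 3.3 gives
$$\mathrm{Risk}(n,R,W)\le Cn^{-2s/(2s+d+d\alpha_R)}+CR^{6s}n^{-2s/(s+d+d\alpha_R)}.\tag{14}$$
The second term is of lower order.

(b) For $R=\lceil\log_\lambda\log n\rceil+1$, we have $\alpha_R\le1/\log n$, so (14) is $O(n^{-2s/(2s+d)})$. Conversely, if $(R,W)$ is sufficient, Theorem 4.2 gives $n^{c/E_R}\le C\Lambda R^C$. For $R\le\log n$, this forces $E_R=\Omega(\log n/\log\log n)$. Taking logarithms proves the claim.

(c) On $\Gamma_R$ we have $s-1\le R(1+d/s)(\alpha+\beta)$, and hence
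$$\alpha+\beta\ge\beta_0:=\frac{s(s-1)}{(s+d)R}.$$
By Theorem 4.2, a sufficient width satisfies $\log W\ge(1+\beta_0)(\log W_*-O(\log R))$. This is the required lower bound, because $\log R=o(\beta_0\log W_*)$.

For the upper bound, take $\alpha=1/\log n$ and $j=\lceil\log_\lambda\log n\rceil=o(R)$. At $\beta=0$ we have $J_R=R\alpha=o(1)$. At $\beta=\beta_0R/(R-j)$, each $I_r$ with $r>j$ is at least $(s-1)/(R-j)$, so $J_R\ge s-1$. By continuity, $(\alpha,\beta)\in\Gamma_R$ for some $\beta\le(1+o(1))\beta_0$. Theorem 3.3 shows that $W=\lceil(R^{3d}W_*)^{1+\alpha+\beta}\rceil$ is sufficient, and this width has the stated form. ∎

Table 1 evaluates the exponents in the simplest case.

**Table 1.** The best exponent $a$ in a risk of order $n^{-a}$, for $d=1$, $s=2$ and $W\ge n$. The minimax exponent is $0.8$. The value for i.i.d. rows is attained by repeating one grid.

| Rows | 1 | 2 | 3 | 4 |
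|---|---|---|---|---|
| i.i.d., best family | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| Jointly designed | $2/3$ | $10/13\approx0.769$ | $42/53\approx0.792$ | $170/213\approx0.798$ |

## 5 Related Works

**Sketches and Kernel Estimators:** The NWS of Daghaghi et al. (2023) combines two RACE sketches (Coleman and Shrivastava, 2020). With tree partitions, estimator (1) is the kernel based on random forests studied by Scornet (2016). Clemens-Sewall and O'Reilly (2026) analyze this estimator under covariate shift, for independent partitions and smoothness at most one. We optimize over the joint choice of partitions at higher smoothness, where cancellation between rows matters.

**Ensemble Size:** Arlot and Genuer (2014) showed that averaging purely random trees reduces the order of the bias, and they derived sufficient ensemble sizes. Mourtada et al. (2020) proved minimax rates for Mondrian forests with $s\le2$, and O'Reilly and Tran (2021) extended them to oblique tessellations. Hang et al. (2019) separated single histogram transforms from their ensembles. These are the closest earlier results. Their guarantees beyond smoothness one use polynomially many independent partitions, and their lower bounds concern particular partition families. Theorems 4.2 and 4.3 cover arbitrary measurable partitions for the pooled estimator. Our construction uses buckets that need not be connected, so it does not produce decision trees.

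**Designed Partitions and Quantization:** Coordinated grid offsets appear in tile coding (Albus, 1975) and averaged shifted histograms (Scott, 1985). Algorithm 1 also uses several classical ideas. Distributing digits among lookup tables appears in bipartite table methods (Das Sarma and Matula, 1995). Unbiased rounding with spline windows is a form of dithering (Gray and Stockham, 1993), and Lemma 3.1 is a case of the Strang–Fix (1973) conditions. The reuse of $\theta$ is arithmetic decoding (Witten, Neal and Cleary, 1987). The additional constraint here is that neither table entries nor row weights can be chosen. Both are determined by the buckets. Decoders with extra weights, such as linear interpolation or the debiased forests of Cattaneo, Klusowski and Underwood (2023), fall outside our lower bounds.

## 6 Conclusion

For interior Hölder regression with $1<s\le2$ and a regular design density, we determined the optimal risk of the ratio-of-sums Nadaraya–Watson sketch up to a factor polynomial in its number of rows. Changing only the hash functions reduces the rows needed for the minimax rate from a power of $n$ to $(1+o(1))\log_\lambda\log n$. No data-independent hash functions improve the leading constant. The corresponding tradeoffs for median-of-means decoding and learned hash functions are not settled here.
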